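# Which Vocabularies Can Prompt a Transformer? An Arithmetic Criterion and Optimal Approximation Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakada et al. (2025) constructed a fixed transformer that reads its prompt as a ReLU network whose weights are sums of outer products of word embeddings. Their approximation bounds choose the embeddings freely from a continuum. We ask what happens when a finite vocabulary is given in advance, and we answer for every vocabulary that is not contained in a half-space. Universality turns out to be an arithmetic property. On $[0,1]^p$ it holds exactly when the embedding dimension is at least $p+2$ and a certain product of two greatest common divisors is less than one. Some vocabularies approximate every nonnegative continuous function but miss functions that change sign. Among unit-norm vocabularies, the signed one-hot vocabulary is the only one that fails. We then show that universality implies efficiency. In embedding dimension at least $p+10$, each of these universal vocabularies approximates $\beta$-smooth functions with $T$ tokens at the optimal rate $\Theta(T^{-\beta/p})$, with no logarithmic loss and no genericity or Diophantine assumption.

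## 1 Introduction

The user of a language model chooses a sequence of words. The vectors representing those words were fixed during training, and there are only finitely many of them. Most approximation results for prompting remove this constraint, either by allowing arbitrary vectors as tokens or by designing the vocabulary along with the model.

The framework of Nakada et al. (2025) makes it possible to study the constraint itself. Their seven-layer transformer emulates a *coarse* network, in which each weight matrix is a sum of products $\tilde u u^\top$ of embeddings from a set $\mathcal U\subset\mathbb R^d$. The emulation works for any bounded $\mathcal U$. Their rate $\tilde O(T^{-2\beta/p})$ takes $\mathcal U=\mathbb R^d$, and their analysis of diversity measures $\mathcal U$ by the dimension of its span. This suggests a question.

> *Which finite vocabularies make this transformer universal, and do some universal vocabularies need much longer prompts than others?*

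Repeating a pair of words multiplies its contribution by an integer. A prompt can therefore approximate any network up to a large scale factor, and the question is whether it can shrink the result back. We show that this is decided by divisibility relations among the embeddings, which their rank does not detect.

**Our Contributions.** For finite vocabularies not contained in a half-space, we prove the following.

1. We give a necessary and sufficient condition for universality (Theorem 3.1), and identify an intermediate regime in which all functions of one sign can be approximated although universality fails.
2. For $d\ge p+10$, every universal vocabulary has worst-case error $\Theta(T^{-\beta/p})$, for all $\beta$ at once (Theorem 4.1).
3. We settle the cases of generic, normalized and rescaled embeddings, and show that the Gram matrix of a vocabulary does not determine whether it is universal.

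**Organization of Paper.** Section 2 describes the model. Section 3 states the criterion and Section 4 the rate. Section 5 gives consequences for embeddings, and Section 6 discusses limitations. Complete proofs are in the Appendix.

### 1.1 Related Works

**Prompting Theory.** Universal approximation by soft prompts has been studied by Wang et al. (2023), Petrov et al. (2024), Nakada et al. (2025), and Hsu and Lai (2026). For hard prompts, Qiu et al. (2024) construct a Turing-complete transformer, and Yu et al. (2026) prove hardness and incompleteness results for finite tasks.

Two works are closest to our question. Cai (2024) exhibits a finite set of flow maps whose compositions are universal. Ma et al. (2025) give sufficient conditions for universality of one-layer transformers with a finite vocabulary, relying on dense positional encodings. Both are qualitative, and both obtain density from Kronecker's theorem by building in the numbers $1$ and $\sqrt2$. We take the vocabulary as given, characterize universality, and determine the rate.

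**Quantized Networks.** Ding et al. (2019) bound the size of quantized ReLU approximants. Ou et al. (2024) attain optimal memory for Lipschitz functions with finite-precision weights. Park et al. (2024) find obstructions to universality in fixed-point arithmetic. These works quantize weights entry by entry, so neurons can be disconnected from one another exactly. In our setting a nonzero weight matrix may have no zero entry at all, and even copying a neuron is not an available operation.

**Tools.** We adapt bit extraction (Bartlett et al., 1998; Yarotsky, 2018), the multiplication network of Yarotsky (2017), and a multiscale allocation of bits as in Siegel (2023). Lemma B.1 borrows the commutator idea of the Solovay–Kitaev theorem (Dawson and Nielsen, 2006). Known inverse-free versions of that theorem give shorter words than ours (Bouland and Giurgica-Tiron, 2021; Bouland et al., 2026). We need two other properties: all partial products stay near the identity, and only the order of the factors depends on the target.

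### 1.2 Notation

We write $[d]=\{1,\dots,d\}$ and let $\sigma$ be the coordinatewise ReLU. For $D\subset[d]$, $P_D$ is the projection onto the coordinates in $D$. The norm $\|\cdot\|$ is the maximum norm on vectors and the induced norm on matrices, and $\|\cdot\|_\infty$ is the supremum norm on $[0,1]^p$. For an integer $\beta\ge1$, $\mathcal C^\beta_{\rm u}$ consists of the functions on $[0,1]^p$ whose partial derivatives of order at most $\beta$ are continuous and bounded by one. Implicit constants may depend on $\mathcal U,d,p,\beta$.

The $\gcd$ of finitely many reals, not all zero, is the infimum of the positive elements of the additive group they generate. It is zero exactly when two of them have an irrational ratio.

## 2 Preliminaries

### 2.1 Transformers and Prompts

Fix $d\ge p+1$. A prompt of length $T$ consists of words $u_1,\dots,u_T\in\mathcal U$ with layer labels $w_1,\dots,w_T\in[2L]$. The labels are carried by a positional encoding of scale $S$. The prompt is followed by a data token with embedding $z(x)=(x,1,0,\dots,0)\in\mathbb R^d$. The *output* is the first coordinate of the $L$-th generated token. We use the transformer only through the following result.

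**Theorem 2.1** (Nakada et al., 2025, Theorem C.1). *There is a seven-layer transformer, depending only on $d$, with the following property. Suppose all words have Euclidean norm at most $B$, where $B\ge1$, and $S\ge\max\{dB^{4L}T^{2L},2L\}$. Then the output on $x\in[0,1]^p$ is*
$$F(x)=e_1^\top W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1z(x))\cdots\big),\tag{2.1}$$
*where*
$$W_\ell=\sum_{j<T}\mathbb I\{w_j=2\ell-1,\ w_{j+1}=2\ell\}\,u_ju_{j+1}^\top+\mathbb I\{\ell=1,\ w_T=1\}\sum_{j:\,w_j=1}u_Tu_j^\top .$$

Let $\mathcal F_T(\mathcal U)$ be the set of outputs of prompts with at most $T$ tokens, with any $L$ and with $S$ in this range. We call $\mathcal U$ *universal* if $\bigcup_T\mathcal F_T(\mathcal U)$ is dense in $\mathcal C([0,1]^p)$.

### 2.2 Vocabularies

A finite set $\mathcal U$ is *balanced* if it lies in no closed half-space whose boundary contains the origin. Equivalently, its nonnegative combinations fill $\mathbb R^d$. For example, any centered vocabulary of full rank is balanced.

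A *phrase* is a finite sum of words, with repetitions allowed. A matrix is *admissible* if it is a finite sum of products $\tilde uu^\top$ of words, and its *cost* is the least number of terms. The cost of a network is the sum of the costs of its layers.

By Theorem 2.1, a prompt of length $T$ produces a network of cost at most $2T$. Conversely, a network of cost $n\ge1$ is produced by $2n$ tokens: write each term $\tilde uu^\top$ of $W_\ell$ as the words $\tilde u,u$ with labels $2\ell-1,2\ell$.

## 3 Characterizing Universal Vocabularies

**Definition 3.1.** For nonempty $D\subset[d]$, let
$$\gamma_D=\gcd\Big\{\sum_{i\in D}u_iv_i:\ u,v\in\mathcal U\Big\},$$
where $u_i$ is the $i$-th coordinate of $u$. Taking minima over nonempty sets, define
$$\mu_1=\min_D\gamma_D,\qquad \mu_2=\min_{|D\cup D'|\ge2}\gamma_D\gamma_{D'} .$$

Here $D$ plays the role of the set of active neurons in a layer. Since $\mu_2\ge\mu_1^2$, exactly one of the three cases below occurs.

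**Theorem 3.1.** *A balanced vocabulary is universal if and only if $d\ge p+2$ and $\mu_2<1$. More precisely, for $d\ge p+2$:*

1. *If $\mu_2<1$, prompts approximate every continuous function.*
2. *If $\mu_1<1\le\mu_2$, prompts approximate every continuous $f\ge0$ and every continuous $f\le0$, but not every affine function.*
3. *If $\mu_1\ge1$, no sufficiently small nonzero constant can be approximated.*

The main step is to build a prompt that multiplies a signed number by a constant less than one. Call a phrase *mixed* if its coordinates are all nonzero and take both signs.

**Proposition 3.2** (Attenuation). *Let $\mathcal U$ be balanced, with $d\ge3$ and $\mu_2<1$. There are a mixed phrase $v$, a number $\omega\in(0,1)$, and a composition of maps $y\mapsto W\sigma(y)$ with admissible $W$ that sends $sv$ to $\omega sv$ for every $s\in\mathbb R$.*

*Proof Sketch.* To approximate a given network, multiply its weights by a large number and round them to admissible matrices. Then remove the scale factor by repeated attenuation.

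For the converse, attach to each activation $h$ the number $\gcd\{u^\top h:u\in\mathcal U\}$. A layer with active set $D$ multiplies this number by at least $\gamma_D$. Two inputs with outputs of opposite signs must together activate at least two neurons in every layer. If $\mu_2\ge1$, the product of their two numbers never decreases, so the two outputs cannot both be small. Details are in Appendix A. ∎

## 4 Approximation Bounds for Smooth Functions

Rounding alone is expensive, since relative accuracy $\varepsilon$ in one layer takes about $1/\varepsilon$ tokens. One might expect the best prompt length to depend on the Diophantine properties of the embeddings. Its order does not.

**Theorem 4.1.** *Let $d\ge p+10$, and let $\mathcal U\subset\mathbb R^d$ be balanced and universal. For every integer $\beta\ge1$ there are $c,C>0$ such that, for all $T\ge1$,*
$$c\,T^{-\beta/p}\le\sup_{f\in\mathcal C^\beta_{\rm u}}\ \inf_{F\in\mathcal F_T(\mathcal U)}\|F-f\|_\infty\le C\,T^{-\beta/p}.$$

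*Proof Sketch.* The lower bound counts prompts. For the upper bound, we store a vector of registers in a basis that changes from layer to layer. Rounding errors are absorbed into the basis, so invertible linear instructions become exact and cost $O(1)$ tokens. A ReLU instruction needs an accurately aligned basis. We obtain $r$ bits of alignment at cost $\exp(O(\log^2r))$.

At accuracy $\varepsilon$, the target is described by $N\asymp\varepsilon^{-p/\beta}$ bits. We load these in blocks of $k$ bits using linear instructions. Each block also needs one ReLU instruction to test whether it is selected. We store the selected block as the *ratio* of two registers. This keeps all $k$ bits intact although the test has only $O(\log N)$ bits of accuracy, so the block costs $O(k)$ tokens. Only selected blocks are decoded at high accuracy. With $\log k\asymp(\log N)^{1/3}$, decoding costs $o(N)$ and the whole prompt has length $O(N)$. Details are in Appendix B. ∎

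## 5 Consequences for Word Embeddings

Throughout this section, $\mathcal U$ is balanced and $d\ge p+2$. Proofs are in Appendix C.

### 5.1 Generic and Normalized Embeddings

**Corollary 5.1.** *If two inner products of words have an irrational ratio, then $\mathcal U$ is universal. If all words have Euclidean norm one, then $\mathcal U$ is universal unless $\mathcal U=\{\pm e_1,\dots,\pm e_d\}$.*

The signed one-hot vocabulary has full rank and is perfectly conditioned, yet it fails. Every rotation that does not preserve it makes it universal. Hence no measure of diversity computed from the Gram matrix can decide universality.

### 5.2 Scale and Sign

**Corollary 5.2.** *If $\mu_2>0$ and $\lambda>0$, then $\lambda\mathcal U$ is universal exactly when $\lambda<\mu_2^{-1/4}$. Moreover, case 2 of Theorem 3.1 occurs for every $d\ge p+2$.*

For example, $\{\pm\lambda e_i\}_{i\in[d]}$ is universal exactly when $\lambda<1$. Irrational embeddings are therefore not needed.

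### 5.3 The Price of a Finite Vocabulary

Nakada et al. (2025) reach accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-p/(2\beta)})$ soft tokens. Theorem 4.1 shows that a finite vocabulary exactly doubles this exponent. The $p+11$ unit vectors of a centered regular simplex in $\mathbb R^{p+10}$ already achieve the optimal order for every $\beta$, and adding finitely many words can improve only the constant.

## 6 Discussion

In dimension at least $p+10$, a balanced vocabulary either has an explicit arithmetic obstruction or is as efficient as any finite vocabulary, up to a constant factor. The upper-bound constants we obtain are not uniform in the vocabulary.

The results concern the transformer of Theorem 2.1 and inherit its exact arithmetic, continuous generated tokens and large positional scale. They make no claim about trained models. We have not determined the rate for $p+2\le d<p+10$. We also leave open the classification of unbalanced vocabularies, where other obstructions appear. For instance, words with nonnegative coordinates produce only affine functions.

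# Appendix

Appendices A, B and C prove the results of Sections 3, 4 and 5, respectively. Throughout, $\mathcal U$ is balanced and $\Lambda$ is the additive group it generates.

## A Technical Details and Proofs for Section 3

### A.1 Rounding

**Lemma A.1.** *Every vector is within $O(1)$ of a phrase. Every matrix $M$ is within $O(1)$ of an admissible matrix of cost $O(\|M\|)$. The phrases are dense in $\Lambda$.*

*Proof.* Each $\pm e_i$ is a nonnegative combination of words. Hence each $\pm e_ie_j^\top$ is a nonnegative combination of products of words. Expand the given vector or matrix in this way and round the coefficients down.

Since $-\sum_uu$ is a nonnegative combination of words, there are $a_u>0$ with $\sum_ua_uu=0$. By Dirichlet's theorem, there are arbitrarily large integers $n$ for which all $na_u$ are as close as we wish to integers $n_u\ge1$. The phrase $\sum_un_uu$ is then close to zero. Removing one copy of a word $u$ leaves a phrase close to $-u$. ∎

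We call these approximants *roundings*. In particular, every nonempty open cone contains a phrase.

### A.2 Proof of Proposition 3.2

For a mixed phrase $v$, call $(\lambda,\lambda')$ *available* if some composition of maps $y\mapsto W\sigma(y)$, with admissible $W$, sends $v$ to $\lambda v$ and $-v$ to $-\lambda'v$. For any phrase $u$, the single layer $vu^\top$ makes
$$\pi_v(u)=\big(u^\top\sigma(v),\,-u^\top\sigma(-v)\big)$$
available. The linear map $\pi_v:\mathbb R^d\to\mathbb R^2$ is onto, so some $(-\kappa,-\kappa')$ with $\kappa,\kappa'>0$ is available.

Suppose $(\lambda,\lambda')$ is available and positive. Apply it, then $(-\kappa,-\kappa')$, and repeat both once more. This multiplies both $v$ and $-v$ by $\lambda\lambda'\kappa\kappa'$. By positive homogeneity, it suffices to find one $v$ with available positive $(\lambda,\lambda')$ of arbitrarily small product.

**Part (a): the non-discrete case.** Suppose $\pi_v(\Lambda)$ is not discrete for some mixed $v$. Its closure is a closed non-discrete subgroup of $\mathbb R^2$, so it contains a line through the origin. It also contains a point of the open positive quadrant, and hence the parallel line through that point. This line meets the boundary of the quadrant, where the product of the coordinates vanishes. Density of the phrases in $\Lambda$ finishes this case.

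**Part (b): structure in the remaining case.** Now suppose $\pi_v(\Lambda)$ is a lattice for every mixed $v$. Put $\Lambda^*=\{\phi:\phi^\top\Lambda\subset\mathbb Z\}$, and call a subspace *rational* if it is spanned by vectors of $\Lambda^*$. Each plane $E_v=\operatorname{span}\{\sigma(v),\sigma(-v)\}$ is rational, and these planes span $\mathbb R^d$. So $\Lambda$ is a lattice with dual lattice $\Lambda^*$. By Lemma A.1 every element of $\Lambda$ is a phrase. Consequently, $W$ is admissible exactly when $W\Lambda^*\subset\Lambda$.

Fix $i$. Since $d\ge3$, there are two mixed phrases that are positive only at $i$ and have non-proportional negative parts. Their planes intersect in $\mathbb Re_i$, so this line is rational. Thus
$$\{u_i:u\in\Lambda\}=t_i\mathbb Z\quad\text{for some }t_i>0.\tag{A.1}$$
It follows that $\gamma_{\{i\}}=t_i^2$ and that $e_i/t_i$ is primitive in $\Lambda^*$. Also, there is an integer $q\ge1$ with $qt_ie_i\in\Lambda$ for all $i$.

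For a mixed $v$ that is positive only at $i$, the line $E_v\cap e_i^\perp=\mathbb R\sigma(-v)$ is rational. Hence $t_jv_j/(t_lv_l)\in\mathbb Q$ for $j,l\ne i$, which gives $t_j^2/t_l^2\in\mathbb Q$. Varying $i$ shows that all the $t_j^2$ are commensurable. Therefore every $\gamma_D$ is positive.

The map $G_D=P_D/\gamma_D$ sends $\Lambda$ into $\Lambda^*$, has rank $|D|$, and is nonzero modulo every prime. Let $O_D$ be the open orthant that is positive on $D$ and negative elsewhere. On $O_D$ we have $\sigma=\gamma_DG_D$.

**Part (c): moves and resets.** A *pair* consists of two linearly independent primitive vectors $\phi,\phi'\in\Lambda^*$. A *move of factor $\theta$* is an admissible layer $h\mapsto\sigma(Wh)$ sending a pair to $(\alpha\psi,\alpha'\psi')$, where $(\psi,\psi')$ is a pair, $\alpha,\alpha'>0$ and $\alpha\alpha'=\theta$.

For any pair there is a basis $\phi,\chi,\dots$ of $\Lambda^*$ with $\phi'=a\phi+b\chi$, where $a,b$ are coprime integers and $b\ge1$. Therefore
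$$(W\phi,W\phi')\ \text{ can be any }(n,n')\in\Lambda^2\text{ with }n'\equiv an\pmod{b\Lambda}.\tag{A.2}$$

For $i\ne j$, every pair can be *reset* to $(e_i/t_i,e_j/t_j)$ by a move of factor $q^2t_i^2t_j^2$. Indeed, choose $a'$ with $aa'\equiv1\pmod b$. For a large integer $N$, use (A.2) with
$$n=q\Big(t_ie_i+a't_je_j-Nb\sum_{l\ne i}t_le_l\Big),\qquad n'=q\Big(at_ie_i+t_je_j-Nb\sum_{l\ne j}t_le_l\Big).$$

Fix any mixed $v$. The activations $\sigma(v),\sigma(-v)$ are positive multiples of a pair. The admissible matrix $qv(t_ie_i-t_je_j)^\top$ sends the reset pair to $(qv,-qv)$. It thus suffices to perform arbitrarily many moves of factor $\mu_2$ between two resets.

**Part (d): moves of factor $\mu_2$.** Let $D,D'$ attain the minimum defining $\mu_2$.

First suppose $D=\{i\}$ and $D'=\{j\}$, and take $(\phi,\phi')=(e_i/t_i,e_j/t_j)$. Since $a,b$ are coprime, there is a symmetric admissible $W$ with
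$$\phi^\top W\phi'=a\,\phi^\top W\phi+b\,\phi^\top W\chi=1.$$
Thus $W_{ij}=W_{ji}=t_it_j$. Make every other entry negative by subtracting multiples of the admissible matrices $q^2t_lt_me_le_m^\top$. The resulting layer sends $\phi$ to $t_j^2\phi'$ and $\phi'$ to $t_i^2\phi$. This move has factor $\mu_2$ and can be repeated.

Otherwise, assume $|D'|\ge2$. If also $|D|\ge2$, minimality allows us to take $D=D'$. We use the following claim.

*Claim.* Let $b\ge1$, and let $n_0\in\Lambda$ be such that no prime factor of $b$ divides $G_{D'}n_0$. Then some $n\in O_{D'}$ with $n\equiv n_0\pmod{b\Lambda}$ has $G_{D'}n$ primitive and outside any one prescribed line.

To prove it, use bases in which $G_{D'}$ has Smith form $\operatorname{diag}(1,s_2,\dots)$, where $s_2\ne0$. Choose $m\equiv n_0$ in $O_{D'}$ with $m_2\ne0$ and with $G_{D'}m$ outside the line. Choose a large $N\equiv1\pmod b$ divisible by every prime that divides $s_2m_2$ but not $b$. Set $n=Nm+(b,0,\dots,0)$. The two open conditions hold for large $N$, and no prime factor of $b$ divides $G_{D'}n$. Any other prime dividing $G_{D'}n$ would divide $s_2Nm_2$, and hence $N$. It would also divide $Nm_1+b$, which is impossible. This proves the claim.

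Now take any pair, with its numbers $a,b$. We first choose $n\in O_D\cap\Lambda$ such that $G_Dn$ is primitive and no prime factor of $b$ divides $G_{D'}n$.

- If $D=D'$, use the claim with modulus one.
- If $D=\{i\}$, the coset $\{n\in\Lambda:n_i=t_i\}$ generates $\Lambda$. So for each prime it contains a vector on which $G_{D'}$ is nonzero modulo that prime. Combine these choices for the prime factors of $b$ by the Chinese remainder theorem. Then subtract multiples of $bqt_le_l$, $l\ne i$, to enter $O_D$.

Apply the claim to $n_0=an$ and the line through $G_Dn$, obtaining $n'$. By (A.2), this gives a move of factor $\gamma_D\gamma_{D'}=\mu_2$. The starting pair was arbitrary, so we can continue indefinitely. ∎

### A.3 Proof of Theorem 3.1

**Part (a): case 1.** Hanin and Sellke (2017) proved that ReLU networks with biases and hidden width $p+1$ are dense in $\mathcal C([0,1]^p)$. One more coordinate carries the constant $1$. Since $d\ge p+2$, it suffices to approximate
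$$g(x)=w^\top\sigma(M_L\cdots\sigma(M_1z(x))\cdots)$$
with real $d\times d$ matrices $M_\ell$.

Take $v,\omega$ from Proposition 3.2. For large $K$, choose an integer $n\ge1$ and a real $\alpha$ with $1\le|\alpha|\le1/\omega$ and $K^{L+1}\omega^nv_1\alpha=1$. Round each $KM_\ell$ to $W_\ell$, and round $K\alpha w$ to a phrase $u$. The layers $W_1,\dots,W_L,vu^\top$ produce the preactivation $s(x)v$, where
$$s(x)=K^{L+1}\big(\alpha g(x)+o(1)\big)$$
uniformly as $K\to\infty$. After $n$ attenuations, the output is $g+o(1)$.

**Part (b): the positive statement in case 2.** If $\mu_2\ge1$, every $\gamma_D$ is positive. Then (A.1) holds, $\Lambda$ has finite index in $\prod_it_i\mathbb Z$, and every element of $\Lambda$ is a phrase.

If also $\mu_1<1$, its minimum is attained at a singleton $\{i\}$, so $t_i^2<1$. Choose $v\in\Lambda$ with $v_i=t_i$ and all other coordinates negative. The layer $vv^\top$ sends $sv$ to $t_i^2sv$ for $s\ge0$. For strictly positive $g$, repeat Part (a) with $\omega=t_i^2$ and with $|v_1|$ in place of $v_1$. Taking the last layer to be $vv^\top$ or $-vv^\top$ gives approximations of both $g$ and $-g$.

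**Part (c): the obstructions in cases 2 and 3.** Assume $\mu_2\ge1$. For $h\ne0$, put $\operatorname{ct}(h)=\gcd\{u^\top h:u\in\mathcal U\}$. If $\operatorname{ct}(h)>0$ and $W$ is admissible, then $Wh\in\operatorname{ct}(h)\Lambda$. If moreover $\sigma(Wh)$ has nonempty support $D$, then $\sigma(Wh)=P_DWh$. Hence
$$e_1^\top Wh\in t_1\operatorname{ct}(h)\mathbb Z,\qquad \operatorname{ct}(\sigma(Wh))\ge\gamma_D\operatorname{ct}(h).\tag{A.3}$$
When $\mu_1\ge1$, it follows that every output satisfies $F(0)=0$ or $|F(0)|\ge t_1t_{p+1}$. This proves case 3.

For case 2, choose $s\in(0,1]$ with $st_1/t_{p+1}\in\mathbb Q$, and put $x'=se_1$. Then $\operatorname{ct}(z(x'))>0$. Suppose $F(0)F(x')<0$. In each hidden layer the two activations are nonzero and not positively proportional, so their supports satisfy $|D\cup D'|\ge2$. By (A.3),
$$|F(0)F(x')|\ge t_1^2\operatorname{ct}(z(0))\operatorname{ct}(z(x')).$$
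Thus $\delta(2x_1-s)$ cannot be approximated when $\delta>0$ is small.

**Part (d): the case $d=p+1$.** We adapt the level-set argument of Hanin and Sellke to cones. Consider bias-free networks $g:\mathbb R^d\to\mathbb R$ of width $d$ with invertible real hidden weights. We claim that there is no pointed closed convex cone $\mathcal C$ such that $g<0$ on $\partial\mathcal C\setminus\{0\}$ and $g>0$ somewhere in $\mathcal C$.

For linear $g$ this holds because $\mathcal C$ is the convex hull of its boundary. Take a counterexample of least depth. After a linear change of variables, $g=g'\circ\sigma$ with $g'$ shallower. Choose $y\in\mathcal C$ with $g(y)>0$. Since $g$ is constant on the segment from $y$ to $\sigma(y)$, that segment avoids $\partial\mathcal C$. So $0\ne\sigma(y)\in\mathcal C$.

The closed negative orthant minus the origin is connected. It avoids $\partial\mathcal C$ because $g$ vanishes there, and it contains $-\sigma(y)\notin\mathcal C$. Hence $-e_i\notin\mathcal C$ for all $i$.

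Now let $y'\in\mathcal C$ be nonzero and nonnegative, with $y'_i=0$. The ray $\{y'-te_i:t\ge0\}$ avoids the origin and leaves $\mathcal C$, and $g$ is constant along it. So $g(y')<0$. Therefore $g'$ and $\mathcal C\cap\mathbb R^d_+$ form a shallower counterexample, which proves the claim.

Finally, take a continuous $f$ equal to $1$ at the center of the cube and $-1$ on its boundary. If a network (2.1) were within $1/2$ of $f$, a small perturbation of its weights would contradict the claim for the cone over the cube. ∎

## B Technical Details and Proofs for Section 4

### B.1 Approximating Matrices by Reordering Layers

A *gate* is a matrix $W/(\det W)^{1/d}$ with $W$ admissible and $\det W>0$. Rounding large multiples shows that gates are dense in $\mathrm{SL}_d(\mathbb R)$. The *partial products* of a sequence $g_1,\dots,g_n$ are the matrices $g_i\cdots g_1$.

**Lemma B.1.** *There are $\rho>0$ and a finite set of gates with the following property. For each integer $r\ge2$ there is a list $\mathcal D_r$ of $n(r)\le\exp(O(\log^2r))$ gates from this set. For every $X\in\mathrm{SL}_d(\mathbb R)$ with $\|X-I\|\le\rho$, some ordering of $\mathcal D_r$ has product within $2^{-r}$ of $X$ and all partial products within $1/100$ of $I$.*

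*Proof.* Commutators span the space $\mathfrak{sl}_d$ of traceless matrices. So we can fix $Z_a,Z'_a\in\mathfrak{sl}_d$, $a\in[m]$, such that the subset sums of the $[Z_a,Z'_a]$ come within $1/8$ of every point of its unit ball. Let $j_0$ be a large integer, and put
$$s_j=2^{-j/2},\qquad \delta=s_{j_0},\qquad\rho=2^{-j_0-1}.$$
Until the final length estimate, implicit constants do not depend on $j_0$. It suffices to treat $r>j_0$, and we use induction on $r$.

*Construction.* For $j_0\le j<r$, fix blocks of gates whose products $U_{j,a},V_{j,a}$ are within $\delta s_j$ of $\exp(s_jZ_a),\exp(s_jZ'_a)$. To do so, fix $j_1\ge j_0$ such that these exponentials are within $\rho$ of $I$ for all $j>j_1$. Use a single gate for $j\le j_1$. For $j>j_1$, use an ordering of $\mathcal D_{\lceil(j+j_0)/2\rceil}$, whose index is at most $j$.

*Stage $j$* consists of the $m$ factors $V_{j,a}U_{j,a}$, each of which may be *switched* to $U_{j,a}V_{j,a}$. Apply the stages in the order $j=r-1,\dots,j_0$. Every product of consecutive complete blocks is $I+O(\delta)$. Append one gate, from a fixed finite set, that brings the unswitched product within $\rho$ of $I$. This defines $\mathcal D_r$.

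*Accuracy.* Whatever the positions of the other switches, switching the factor $(j,a)$ changes the total product by
$$2^{-j}\big([Z_a,Z'_a]+O(\delta)\big).$$
Suppose the current product $\Pi$ satisfies $\|X-\Pi\|\le2^{-j}$, as it does initially for $j=j_0$. Both matrices have determinant one and $\Pi=I+O(\delta)$, so $\operatorname{tr}(X-\Pi)=O(\delta2^{-j})$. Switching a suitable subset of stage $j$ therefore reduces the error to $2^{-j}(1/8+O(\delta))\le2^{-j-1}$. Do this for $j=j_0,\dots,r-1$.

*Partial products.* A proper partial product has the form $YY'$. Here $Y'=I+O(s_j)$ is a product of complete blocks from stages at least $j$. The matrix $Y$ is either $I$ or a proper partial product of a list whose stages are all below $j$. Iterating gives a product of matrices $I+O(s_j)$ with distinct $j\ge j_0$. This is $I+O(\delta)$.

*Length.* We have $n(r)\le1+2mr\,n(\lceil(r+j_0)/2\rceil)$, which gives the stated bound. ∎

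### B.2 Simulating a Register Machine

Regard the coordinates of $\zeta\in\mathbb R^d$ as registers. The first $p$ contain the input, and coordinate $p+1$ is called $\mathsf c$. Four more are called $\mathsf a,\mathsf b,\mathsf t,\mathsf f$. At least five remain as scratch registers, and one of these is called $\mathsf o$. We use the same symbol for a register and its value. Put
$$\nu=e_{\mathsf b}+e_{\mathsf c},\qquad\mathcal K=\{\zeta:\|\zeta\|\le10\,\nu^\top\zeta\},\qquad G_*=I+20\,\mathbf 1\nu^\top .$$
A *frame* is a matrix $G$ with $\|G-G_*\|\le1/4$. Since $\|G_*^{-1}\|<2$, the frames form a compact set of invertible matrices. For $\zeta\in\mathcal K$, all coordinates of $G\zeta$ lie between $\frac34\|\zeta\|$ and $42\|\zeta\|$. Hence
$$\Pi G\zeta\ge0\quad\text{whenever }\|\Pi-I\|\le1/100.\tag{B.1}$$

A network *holds* the state $\zeta(x)$ if $\zeta(x)\in\mathcal K$ and its last activation is $\Gamma G\zeta(x)$ for all $x\in[0,1]^p$. The frame $G$ and the *gain* $\Gamma>0$ must not depend on $x$.

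**Lemma B.2.** *A network of cost $O(1)$ holds $z(x)$. A network holding $\zeta$ can be extended in each of the following ways, where $r$ is sufficiently large.*

1. *For $M$ in a fixed compact set of invertible matrices, it can hold exactly $M\zeta$ at extra cost $O(1)$, provided this state lies in $\mathcal K$.*
2. *For $i\notin\{\mathsf b,\mathsf c\}$, there are vectors $y,y'=e_i+O(2^{-r})$ such that it can hold $\zeta+y\,\sigma(-y'^\top\zeta)$ at extra cost $O(n(r))$, provided this state lies in $\mathcal K$.*
3. *There are a fixed phrase $u$ and a constant $\alpha_0>0$ such that, for any $|\alpha|\le\alpha_0$, an extension of cost $O(n(r))$ has last activation $h$ with*
$$u^\top h=\Gamma'\big(\mathsf o+\alpha\mathsf f+O(2^{-r}\|\zeta\|)\big).$$
*The new gain $\Gamma'$ does not depend on $\alpha$.*

*In each case the logarithm of the gain changes by at most a constant times the number of added layers.*

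*Proof.* For (1), let $W$ be a rounding of $KG_*MG^{-1}$, where $K\ge2$ is a large constant. Then $WG=KG'M$, where $G'=G_*+O(1/K)$ is a frame. The ReLU acts as the identity by (B.1), and the gain is multiplied by $K$. The same argument applies when the initial $G$ ranges over any fixed compact set of invertible matrices. Taking $G=M=I$ gives the first assertion.

For (2) and (3), fix an invertible matrix $H$, and let $W$ be a rounding of $KHG^{-1}$. Write $KW^{-1}HG^{-1}=\chi X$ with $\chi>0$ and $\det X=1$. For a large constant $K$, we have $\|X-I\|\le\rho/2$. Put $S_\alpha=I+\alpha e_{\mathsf o}e_{\mathsf f}^\top$. If $\alpha_0$ is small, Lemma B.1 applies to $XGS_\alpha G^{-1}$.

Append the admissible matrices underlying the resulting ordering of $\mathcal D_r$. By (B.1) their ReLUs act as the identity. Then append $W$. The last activation is
$$\Gamma'\sigma(\tilde H\zeta),\qquad\tilde H=HS_\alpha+O(2^{-r}).$$
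Here $\Gamma'/\Gamma$ is $K/\chi$ times the product of the $d$-th roots of the determinants of those underlying matrices. It does not depend on their order, and so it does not depend on $\alpha$.

For (2), take $\alpha=0$ and $H=I+20(\mathbf 1-e_i)\nu^\top$. This matrix is invertible and satisfies $He_i=H^\top e_i=e_i$. All coordinates of $\tilde H\zeta$ except possibly the $i$-th are nonnegative. Thus
$$\sigma(\tilde H\zeta)=\tilde H\big(\zeta+y\,\sigma(-y'^\top\zeta)\big),\qquad y=\tilde H^{-1}e_i,\quad y'=\tilde H^\top e_i .$$
One application of (1), with $M=I$, restores a frame.

For (3), take a mixed phrase $u$, a strictly positive vector $w$ orthogonal to $u$, and an invertible $H_0$ with $u^\top H_0=e_{\mathsf o}^\top$. For large $R$, the matrix $H=H_0+Rw\nu^\top$ is invertible and satisfies $H\zeta\ge\|\zeta\|\mathbf 1$ on $\mathcal K$. So $\tilde H\zeta\ge0$ if $\alpha_0$ is small, and $u^\top H=e_{\mathsf o}^\top$ gives the formula. ∎

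A *program of size $s$* is a sequence of at most $s$ instructions of the forms
$$\zeta_i\leftarrow\lambda^\top\zeta\quad(i\ne\mathsf c,\ \|\lambda\|\le2^s),\qquad\quad\zeta_i\leftarrow\sigma(\zeta_i)\quad(i\ne\mathsf b,\mathsf c).$$

**Lemma B.3.** *Let $P$ be a program of size $s\ge2$. Suppose a network holds $\zeta$ with $\mathsf c\ge1/2$ and $\|\zeta\|\le2^s$, and that the ball of radius $2^{-s}$ about $P(\zeta)$ lies in $\mathcal K$. At extra cost $\exp(O(\log^2s))$, it can hold a state within $2^{-s}$ of $P(\zeta)$.*

*Proof.* All values computed by $P$ have magnitude at most $2^{O(s^2)}$. First double $\mathsf c$ a total of $m=Cs^2$ times, and divide the coefficients of $\mathsf c$ in $P$ by $2^m$. For large $C$, the register $\mathsf c$ dominates all others during the simulation, so all states lie in $\mathcal K$.

Let $r=C's^2$. In an assignment to $\zeta_i$, replace $\lambda_i$ by $2^{-r}$ if $|\lambda_i|<2^{-r}$. The assignment then takes $O(r)$ uses of Lemma B.2(1). Namely, multiply $\zeta_i$ by $2^{-s}\lambda_i$ in steps of modulus in $[1/2,1]$, add $2^{-s}\sum_{j\ne i}\lambda_j\zeta_j$, and double $s$ times. Execute each ReLU instruction by Lemma B.2(2).

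Each instruction has error at most $2^{-r+O(s^2)}$, and later instructions amplify this by at most $2^{O(s^2)}$. A large $C'$ makes the total error at most $2^{-s}$. Finally, halve $\mathsf c$ a total of $m$ times. These last states lie in $\mathcal K$ because the final one does and $\mathcal K+\mathbb R_+e_{\mathsf c}\subset\mathcal K$. The cost is $O(s(r+n(r)))$. ∎

### B.3 Loading a Table at Constant Cost per Bit

From now on $J$ is a sufficiently large integer, and
$$k=2^{\lceil J^{1/3}\rceil},\qquad\eta=2^{-(\beta+2p+2)J}.$$
These choices give
$$k/J\to\infty,\qquad n(\log_2(1/\eta))\le k,\qquad\exp(O(\log^2k))=2^{o(J)}.\tag{B.2}$$

**Lemma B.4.** *Let $1\le M\le2^{Jp}$, and let $N_0,\dots,N_{M-1}$ be integers in $[0,2^k)$. Suppose a network holds a state with*
$$\|\zeta\|\le2,\qquad|\mathsf a|,|\mathsf b|\le2^{-3k},\qquad|\mathsf c-1|\le\tfrac1{16M},\qquad\mathsf t\ge-\tfrac1{16M}.$$
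*At extra cost $O(Mk)$, it can hold a state with the following properties.*

1. *Its norm is at most $2^{2k}$, and every register other than $\mathsf a,\mathsf b$ has changed by $O(M\eta)$.*
2. *Consider any input for which initially $|\mathsf t-m_*/M|\le1/(16M)$, with $m_*\in\{0,\dots,M-1\}$. Then $\mathsf a\in[\frac1{4M},\frac3{4M}]$, and $\mathsf b/\mathsf a$ is within $1/3$ of an integer in $[0,2^{2k})$ congruent to $N_{m_*}$ modulo $2^k$.*

*Proof.* Working backwards, choose integers $B_m\in[2^k,2^{k+1})$ with $\sum_{l\ge m}B_l\equiv N_m\pmod{2^k}$. Put $\theta_m=(m+\frac12)/M$. For $m=0,\dots,M-1$, perform two steps.

*Test.* Add $\mathsf b+\mathsf t-\theta_m\mathsf c$ to $\mathsf a$. Apply Lemma B.2(2) to $\mathsf a$ with $2^{-r}=\eta$, and then apply the inverse of the first linear map. The linear maps are exact, so the combined effect is
$$\zeta\leftarrow\zeta+(e_{\mathsf a}+O(\eta))\,\sigma(\xi),\qquad\xi=\theta_m\mathsf c-\mathsf t-\mathsf a-\mathsf b+O(\eta\|\zeta\|).\tag{B.3}$$
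In particular, the state is exactly unchanged when $\xi\le0$.

*Load.* Execute $\mathsf b\leftarrow\mathsf b+B_m\mathsf a$ exactly. To do so, halve $\mathsf b$ a total of $k+1$ times, add $2^{-k-1}B_m\mathsf a$, and double $k+1$ times.

By (B.2), a round costs $O(k)$. We claim that after $m$ rounds, for every input,
$$-2^{-3k}\le\mathsf a\le3,\qquad\mathsf b\ge-C(m+1)\eta,$$
and the other registers have moved by at most $Cm\eta$.

Assume these bounds. Then $\|\zeta\|\le3+\sigma(\mathsf b)$, so (B.3) gives $\xi\le2-\mathsf a$. The test therefore does not decrease $\mathsf a$, leaves it at most $3$, and changes every other register by $O(\eta)$. The load decreases $\mathsf b$ by at most $2^{k+1-3k}\le\eta$. This proves the claim. Since a round adds $O(2^k)$ to $\mathsf b$, it also proves (1).

Every intermediate state has $\mathsf c\ge0.9$, $\mathsf b\ge-0.1$ and norm at most $8+\sigma(\mathsf b)$. It therefore lies in $\mathcal K$, as Lemma B.2 requires.

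For (2), the rounds $m<m_*$ have $\xi<0$, and they leave $|\mathsf b|\le\eta$. In round $m_*$ we have $\theta_{m_*}\mathsf c-\mathsf t\in[\frac3{8M},\frac5{8M}]$. The test thus produces $\mathsf a\in[\frac1{4M},\frac3{4M}]$ and $\mathsf b=O(\eta)$. The following load makes $\mathsf b\ge4$, so all later tests have $\xi<0$ and leave the state unchanged. At the end,
$$\mathsf b/\mathsf a=\sum_{l\ge m_*}B_l+O(M\eta),$$
which proves (2). ∎

### B.4 A Binary Expansion of Smooth Functions

Let $\psi(y)=\prod_{i\le p}\sigma(1-|y_i|)$ and $\psi_{j,n}(x)=\psi(2^jx-n)$ for $n\in\{0,\dots,2^j\}^p$. A *term of level $j$* is a function
$$\varphi(x)=\sum_{n\equiv\epsilon\ (\mathrm{mod}\ 4)}\tau_n\,\psi_{j,n}(x)\,(2^jx-n)^{\boldsymbol\alpha},\tag{B.4}$$
where $\epsilon\in\{0,1,2,3\}^p$, $\boldsymbol\alpha$ is a multi-index with $|\boldsymbol\alpha|<\beta$, and $\tau_n\in\{0,1\}$.

**Lemma B.5.** *There is a constant $C_1$ such that every $f\in\mathcal C^\beta_{\rm u}$ is within $O(2^{-J\beta})$ of a sum $C_1\sum_l\lambda_l\varphi_l$. Here $\sum_l|\lambda_l|\le1$, and the sum has $O(J-j+1)$ terms of level $j$ for $0\le j\le J$ and no others.*

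*Proof.* Let $Q_{j,n}$ be the Taylor polynomial of $f$ of degree $\beta-1$ at $2^{-j}n$, and put $f_j=\sum_n\psi_{j,n}Q_{j,n}$. The hat functions form a partition of unity, so $\|f-f_J\|_\infty=O(2^{-J\beta})$. The identity $\psi_{j-1,m}=\sum_n\psi_{j-1,m}(2^{-j}n)\psi_{j,n}$ gives
$$f_j-f_{j-1}=\sum_n\psi_{j,n}\sum_m\psi_{j-1,m}(2^{-j}n)\,(Q_{j,n}-Q_{j-1,m}).$$
By Taylor's theorem, the inner polynomial has coefficients $O(2^{-j\beta})$ in the basis $(2^jx-n)^{\boldsymbol\alpha}$. The same bound holds at level zero for $f_0$.

Expand the positive and negative parts of these coefficients in binary, relative to this bound, and keep $(\beta+1)(J-j)+1$ digits. The error at level $j$ is $O(2^{-J\beta}2^{j-J})$, which sums to $O(2^{-J\beta})$. Grouping by level, digit, sign, multi-index and residue of $n$ gives the result. ∎

### B.5 Proof of Theorem 4.1

**Part (a): the lower bound.** A nonzero function in $\mathcal F_T(\mathcal U)$ comes from a network with no zero layer. Such a network is specified by at most $2T$ pairs of words, each with a flag marking whether it starts a new layer. So $|\mathcal F_T(\mathcal U)|\le(2|\mathcal U|^2+1)^{2T}$.

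Signed sums of disjoint smooth bumps on a grid of side $1/m$ give $2^{m^p}$ members of $\mathcal C^\beta_{\rm u}$ at mutual distance $\Omega(m^{-\beta})$. Choose $m\asymp T^{1/p}$ so that these outnumber $\mathcal F_T(\mathcal U)$. Two of them share a nearest output, which proves the lower bound.

**Part (b): three subroutines.** Programs are positively homogeneous, with $\mathsf c$ serving as the unit. We describe the last two subroutines for $\mathsf c=1$.

*Digits.* Suppose $u>0$ and $y/u$ is within $1/3$ of an integer in $[0,2^m)$. For $i=m-1,\dots,0$, execute
$$e\leftarrow3\sigma\big(y-(2^i-\tfrac23)u\big)-3\sigma\big(y-(2^i-\tfrac13)u\big),\qquad y\leftarrow y-2^ie.$$
At step $i$, the ratio $e/u$ is exactly the $i$-th binary digit of that integer.

*Folding.* If $|y|\le2^m$, replace $y$ by $|y|$ and then by $2^i-|y-2^i|$ for $i=m-1,\dots,1$. The result is $\operatorname{dist}(y,4\mathbb Z)$.

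*Products* (Yarotsky, 2017). With $g(y)=2y-4\sigma(y-\frac12)$, the function $y-\sum_{i=1}^m4^{-i}g^{\circ i}(y)$ is the piecewise linear interpolant of $y^2$ on $[0,1]$ with mesh $2^{-m}$. Combined with $yy'=|\frac{y+y'}2|^2-|\frac{y-y'}2|^2$, it multiplies numbers in $[-1,1]$ with error $O(4^{-m})$, and the result stays in $[-1,1]$.

Each subroutine takes $O(m)$ instructions. Products use the most registers, namely five including the two operands.

**Part (c): adding one term.** Fix a term $\varphi$ as in (B.4), with coefficient $\lambda$. Put $y_i=2^jx_i-\epsilon_i$ and
$$\Psi(x)=\prod_{i\le p}\big(\operatorname{dist}(y_i+1,4\mathbb Z)-1\big)^{\alpha_i}\,\sigma\big(1-\operatorname{dist}(y_i,4\mathbb Z)\big).$$
This function is bounded by one and is $O(2^J)$-Lipschitz.

Call $x\in[0,1]^p$ *active* if $\|2^jx-n\|<1$ for some $n=4m+\epsilon$ with $m\in\mathbb Z^p$. Then $\varphi(x)=\tau_n\Psi(x)$, and $y_i/4$ is within $1/4$ of the integer $m_i\in[0,2^j)$. At all other inputs, $\varphi(x)=\Psi(x)=0$.

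Store $\tau_n$ at the address $A=\sum_i2^{j(i-1)}m_i$, and fill unused addresses with zeros. Split this table into $M=\lceil2^{jp}/k\rceil$ blocks of $k$ bits. Read the blocks, least significant bit first, as integers $N_0,\dots,N_{M-1}$. Since $k$ is a power of two, both $\lfloor A/k\rfloor$ and $A\bmod k$ are linear in the binary digits of the $m_i$.

Suppose the held state has norm at most $3/2$, and its first $p+1$ registers are within $\Delta=O(J^22^{Jp}\eta)$ of $(x,1)$. Programs then see the input $\tilde x=\zeta_{1:p}/\mathsf c=x+O(\Delta)$. Since $2^{Jp}\Delta\to0$, the digit subroutine recovers every $m_i$ correctly at active inputs. Perform three steps.

1. Run a program that sets $\mathsf t=\mathsf c\lfloor A/k\rfloor/M$ at active inputs. At all inputs it clips $\mathsf t$ to $[0,\mathsf c]$ and clears $\mathsf a,\mathsf b$ and the scratch registers.
2. Apply Lemma B.4 to $N_0,\dots,N_{M-1}$.
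3. Run a second program, which does the following.
   - Set $\mathsf t=\mathsf c\,(A\bmod k)$ at active inputs, and set $\mathsf o=0$.
   - Run the digit subroutine with $(y,u)=(\mathsf b,\mathsf a)$ and $2k$ digits. At step $i$, add $\sigma(e-|\mathsf t-i\mathsf c|)$ to $\mathsf o$. At active inputs $0<\mathsf a\le\mathsf c$, so this leaves $\mathsf o=\mathsf a\tau_n$.
   - Replace $\mathsf o$ by $\min\{8M\mathsf o,\mathsf c\}$. Now $\mathsf o/\mathsf c\in[0,1]$ at every input, and $\mathsf o/\mathsf c=\tau_n$ at active inputs.
   - Using folding and products, add $\lambda\,\mathsf o\,\Psi(\tilde x)+O(\eta)$ to $\mathsf f$. Clear $\mathsf a,\mathsf b,\mathsf t$ and the scratch registers.

Both programs fit in five scratch registers and have size $s=O(k)$, where we take $s\ge3k$. Their outputs have $\mathsf b=0$, $\mathsf c=1+o(1)$ and norm less than two, so Lemma B.3 applies. After the first step the hypotheses of Lemma B.4 hold, because $M\Delta\to0$.

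By (B.2), the three steps cost $O(2^{jp})+2^{o(J)}$. They change the first $p+1$ registers by $O(2^{Jp}\eta)$. At every input, active or not, they add $\lambda\varphi(x)+O(2^J\Delta)$ to $\mathsf f$.

**Part (d): summing the terms.** Start from $z(x)$ and apply Part (c) to the $O(J^2)$ terms of Lemma B.5. The first $p+1$ registers drift by $O(J^22^{Jp}\eta)$ in total. The total error added to $\mathsf f$ is
$$O(J^22^J\Delta)=O(J^42^{J(p+1)}\eta)=O(2^{-J\beta}).$$
Together with $\sum_l|\lambda_l|\le1$, these bounds maintain the assumptions of Part (c) by induction. We end with a bounded state satisfying
$$\mathsf f=f(x)/C_1+O(2^{-J\beta}),\qquad|\mathsf o|\le2^{-3k}.$$
The total cost is
$$\sum_{j\le J}O\big((J-j+1)2^{jp}\big)+2^{o(J)}=O(2^{Jp}).$$

**Part (e): removing the gain.** By Theorem 3.1 we have $\mu_2<1$, so Proposition 3.2 supplies $v$ and $\omega$. Apply Lemma B.2(3) with $2^{-r}=\eta$, and append the layer $vu^\top$. The preactivation is $s(x)v$, where
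$$s(x)=\Gamma'\big(\alpha f(x)/C_1+O(2^{-J\beta})\big),\qquad|\log\Gamma'|=O(2^{Jp}).$$
An identity instruction in Lemma B.2(1) at least doubles the gain. By inserting $O(2^{Jp})$ of them before this step, we may assume $\alpha_0|v_1|\Gamma'\ge C_1$.

Since $\Gamma'$ does not depend on $\alpha$, we can now choose an integer $0\le m=O(2^{Jp})$ and a real $\alpha$ with
$$\omega\alpha_0\le|\alpha|\le\alpha_0,\qquad\omega^mv_1\Gamma'\alpha=C_1 .$$
After $m$ attenuations the output is $f+O(2^{-J\beta})$, uniformly in $x$ and $f$. The network has cost $O(2^{Jp})$, so it is produced by a prompt of length $O(2^{Jp})$. Taking the largest $J$ allowed by $T$ proves the upper bound for large $T$. Increasing $C$ covers the remaining values of $T$. ∎

## C Proofs for Section 5

*Proof of Corollary 5.1.* An irrational ratio of inner products gives $\gamma_{[d]}=0$, and hence $\mu_2=0$.

For unit words we have $\gamma_{[d]}\le1$. If the inequality is strict, then $\mu_2\le\gamma_{[d]}^2<1$. Otherwise all inner products are integers, so any two words are equal, opposite or orthogonal. Being balanced, $\mathcal U$ then consists of an orthonormal basis and its negatives. If $\mathcal U\ne\{\pm e_1,\dots,\pm e_d\}$, some word has $0<|u_i|<1$, and $\mu_2\le\gamma_{\{i\}}\gamma_{[d]}\le u_i^2<1$. For the signed one-hot vocabulary, every $\gamma_D$ equals one. ∎

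*Proof of Corollary 5.2.* Rescaling by $\lambda$ multiplies each $\gamma_D$ by $\lambda^2$, and hence $\mu_2$ by $\lambda^4$.

For the second statement, take $t=(1/\sqrt2,\sqrt2,\dots,\sqrt2)$, $Q=(4d)!$ and
$$\mathcal U=\{\pm t\}\cup\{\pm Qt_ie_i:i\in[d]\}.$$
Put $m_D=2\sum_{i\in D}t_i^2$, which is an integer in $[4d]$. Each number $2u^\top P_Dv$ is either $\pm m_D$ or an integer multiple of $Q$, so $\gamma_D=m_D/2$. Thus $\gamma_{\{1\}}=1/2$, $\gamma_{\{2\}}=2$, and $\gamma_D\ge2$ for all $D\ne\{1\}$. This gives $\mu_1=1/2$ and $\mu_2=1$. ∎
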